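# How Heterogeneous Can the Tasks Be? A Sharp Threshold for Memory-Based Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex guarantees for model-agnostic meta-learning (MAML) assume that the task gradients are bounded, or that they stay within a bounded distance of their mean. Both assumptions already fail for quadratic risks with different Hessians. This paper determines the complexity of MAML without them. Let $\alpha$ be the inner step size, $L$ the smoothness constant, and $\kappa$ the relative gradient dissimilarity used in federated learning. We prove that the complexity changes abruptly at
$$\kappa^\star=\frac12\Big(\alpha L+\frac1{\alpha L}\Big).$$
For $\kappa<\kappa^\star$, the memory-based algorithm MOML, with constant step sizes and batch sizes, finds an $\epsilon$-stationary point over $n$ tasks from $O(n\epsilon^{-4})$ samples. For $\kappa>\kappa^\star$, every algorithm needs $\widetilde\Omega(\epsilon^{-7})$ samples in the worst case. MOML matches this bound up to logarithms with no assumption on heterogeneity. With exact derivatives, the corresponding exponents are 2 and 3.

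## 1 Introduction

Meta-learning uses experience from many tasks to make adaptation to each of them cheap. MAML (Finn et al., 2017) does so by training an initialization that performs well after one gradient step:
$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n\mathcal L_i\big(w-\alpha\nabla\mathcal L_i(w)\big).\tag{1}$$
Here $\mathcal L_i(w)=\mathbb E_{z\sim\mathbf D_i}[\ell_i(w;z)]$ is the risk of task $i$. We write $\mathcal L=\frac1n\sum_i\mathcal L_i$ for the average risk.

Wang et al. (2023) showed that (1) can be solved with $O(1)$ samples per iteration by storing a moving average of each task's adapted model. They make three standing assumptions: the risks are smooth, the noise has bounded variance, and $F$ is bounded below. Each of their theorems needs a further assumption. Their algorithm MOML$^{\rm v1}$ needs bounded gradients. The variant MOML$^{\rm v2}$ needs $\nabla\mathcal L_i-\nabla\mathcal L$ to be bounded, and uses a modified memory update and a randomly estimated step size. Both have complexity $O(n\epsilon^{-5})$.

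These extra assumptions restrict how much the tasks differ, although differing tasks are the reason to adapt. Ordinary training ($\alpha=0$) does not need them. There one commonly assumes only
$$\frac1n\sum_{i=1}^n\|\nabla\mathcal L_i(w)\|^2\le\kappa^2\|\nabla\mathcal L(w)\|^2+\gamma_G^2\qquad\text{for all }w\tag{2}$$
(Karimireddy et al., 2020), and SGD has complexity $O(\epsilon^{-4})$ for every finite $\kappa$ (Khaled and Richtárik, 2023). The assumption of MOML$^{\rm v2}$ is the case $\kappa=1$. This leads to the following question.

> *How heterogeneous can the tasks be before MAML becomes harder to optimize, and how hard does it become?*

### 1.1 Contributions

Let $a=\alpha L<1$ and $\kappa^\star=(1+a^2)/(2a)$.

- **Below the threshold.** If $\kappa<\kappa^\star$, the task gradients are bounded on every sublevel set of $F$. As a result, MOML$^{\rm v1}$ needs $O(n\epsilon^{-4})$ samples. For nonnegative risks the same holds without (2).
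- **Above the threshold.** If $\kappa>\kappa^\star$, every randomized algorithm needs $\widetilde\Omega(\epsilon^{-7})$ samples, even for a fixed number of tasks. In particular, the rate $\epsilon^{-5}$ is impossible under the three standing assumptions alone.
- **A matching upper bound.** Under those three assumptions alone, MOML$^{\rm v1}$ needs $O(\epsilon^{-7}+n\epsilon^{-4})$ samples. To our knowledge, this is the first guarantee for nonconvex MAML with unrestricted heterogeneity.

**Table 1.** Cost of an $\epsilon$-stationary point. Our upper bounds hold with probability $3/4$. Remark 6 converts them to bounds in expectation at a polylogarithmic cost.

| Algorithm | Condition on the tasks | Samples per iteration | Sample complexity |
|---|---|---|---|
| MAML (Fallah et al., 2020) | $\kappa=1$, small $a$ | $O(n\epsilon^{-2})$ | $O(n\epsilon^{-4})$ |
| MOML$^{\rm v1}$ (Wang et al., 2023) | bounded gradients | $O(1)$ | $O(n\epsilon^{-5})$ |
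| MOML$^{\rm v2}$ (Wang et al., 2023) | $\kappa=1$, $a<\sqrt2-1$ | $O(1)$ | $O(n\epsilon^{-5})$ |
| SOX (Wang and Yang, 2022) | bounded gradients | $O(1)$ | $O(n\epsilon^{-4})$ |
| **MOML$^{\rm v1}$ (this work)** | $\kappa<\kappa^\star$, or all $\mathcal L_i\ge0$ | $3$ | $O(n\epsilon^{-4})$ |
| **MOML$^{\rm v1}$ (this work)** | none | $3$ | $O(\epsilon^{-7}+n\epsilon^{-4})$ |
| **Any algorithm (this work)** | $\kappa>\kappa^\star$ | any | $\widetilde\Omega(\epsilon^{-7})$ |

## 2 Related Works

**Optimization theory of MAML.** Fallah et al. (2020) observed that the smoothness of $F$ grows with the task gradients. They controlled it for $\kappa=1$ with adaptive step sizes, and Ji et al. (2022) treated several inner steps. Chayti and Jaggi (2024) use clipping for a bilevel variant. The argument of Fallah et al. compares $\nabla F$ with $\nabla\mathcal L$ at one point. Applied to (2), it reaches only $\kappa<1/(2a+a^2)$. We reach the exact threshold by comparing function values at two distant points.

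**Compositional optimization.** Later methods improve on $n\epsilon^{-5}$, in some cases to $n\epsilon^{-3}$ or better under additional regularity (Wang and Yang, 2022; Jiang et al., 2022; He and Kasiviswanathan, 2023). They assume Lipschitz outer functions, which for (1) means bounded gradients.

Our convergence analysis uses three known ideas. We exploit smoothness of the tracked map, as in Chen et al. (2021). We bound gradients by suboptimality, as in Khaled and Richtárik (2023). We stop the analysis when the iterates leave a sublevel set, as in Li et al. (2023).

**Lower bounds.** We use the zero-chain method and soft projection of Carmon et al. (2020), and the Bernoulli masking of Arjevani et al. (2023). Fazla et al. (2026a,b) study smooth problems whose variance grows with the distance from the initial point. They place the hard region at distance of order $1/\epsilon$, as we do. In MAML the smoothness grows too, and both effects must come from tasks with bounded curvature and noise.

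The closest constructions to ours concern bilevel optimization. Zhang et al. (2026) nest chains of different scales, and Pan and Yang (2026) couple a chain to one scalar variable.

## 3 Preliminaries

### 3.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We set
$$v_i(w)=w-\alpha\nabla\mathcal L_i(w),\qquad g(w)=\Big(\frac1n\sum_i\|\nabla\mathcal L_i(w)\|^2\Big)^{1/2},\qquad F^*=\inf F.$$
An oracle call names a task $i$ and a point $w$. It returns the value, gradient and Hessian of $\ell_i(\cdot;z)$ at $w$ for a fresh sample $z$.

Constants $c,C$, and those hidden in $O(\cdot)$, may depend on $\alpha$ and on the parameters of the assumptions in use. They never depend on $\epsilon$ or $d$. In upper bounds they do not depend on $n$.

### 3.2 Assumptions

The first three assumptions are those of Wang et al. (2023). We always take $a=\alpha L\in(0,1)$.

**Assumption 1.** Each $\mathcal L_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

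**Assumption 2.** Sample gradients and Hessians are unbiased, with mean squared errors at most $\sigma_G^2$ and $\sigma_H^2$.

**Assumption 3.** $F^*>-\infty$.

For the initial point $w_0$, we fix bounds $\Delta\ge F(w_0)-F^*$ and $G_0\ge g(w_0)$. The next assumption applies only where stated, and $\kappa=\infty$ means that it is absent.

**Assumption 4.** Inequality (2) holds with $\kappa\ge1$.

### 3.3 Main Challenges

The meta-gradient is
$$\nabla F(w)=\frac1n\sum_i\big(I-\alpha\nabla^2\mathcal L_i(w)\big)\nabla\mathcal L_i(v_i(w)).$$
Because a Hessian multiplies a gradient, the smoothness of $F$ scales as $g(w)$ and the variance of its gradient estimator as $g(w)^2$. Moreover, $g$ can be large where $F$ is flat. Take one-dimensional risks $\pm Lw^2/2$ in proportions $(1+a)^2:(1-a)^2$. Then
$$F\equiv0,\qquad g(w)=L|w|=\kappa^\star|\mathcal L'(w)|.$$
The first challenge is to show that no nonquadratic or higher-dimensional example does this with a smaller $\kappa$.

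The second challenge is to turn large gradients into hardness. The part of $F$ that they amplify is a partial derivative of a function with Lipschitz Hessian. Writing the usual hard chain in that form directly costs a third derivative proportional to the length of the chain. We therefore need a different chain.

## 4 MOML without Bounded Gradients

### 4.1 Algorithm Outline

We analyze MOML$^{\rm v1}$ of Wang et al. (2023) with all batch sizes equal to one.

> **Algorithm 1.** Set $u_0^i=w_0$ for all $i$. For $t=0,\dots,T-1$:
>
> 1. Draw a task $i$ uniformly, and independent samples $z_1,z_2,z_3\sim\mathbf D_i$.
> 2. Set $u_{t+1}^i=(1-\beta)u_t^i+\beta\big(w_t-\alpha\nabla\ell_i(w_t;z_1)\big)$, and $u_{t+1}^j=u_t^j$ for $j\ne i$.
> 3. Set $\widehat\nabla_t=\big(I-\alpha\nabla^2\ell_i(w_t;z_2)\big)\nabla\ell_i(u_{t+1}^i;z_3)$ and $w_{t+1}=w_t-\eta\widehat\nabla_t$.
>
> Return $\hat w$ drawn uniformly from $w_0,\dots,w_{T-1}$.

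### 4.2 Convergence Analysis

Let $\mathbb E_t$ condition on the history before iteration $t$, and define
$$\overline\nabla_t=\mathbb E_t\widehat\nabla_t,\qquad\Upsilon_t=\frac1n\sum_i\|u_t^i-v_i(w_t)\|^2,\qquad\Phi_t=F(w_t)-F^*+L\Upsilon_t.$$
Then $\Phi_0\le\Delta_0:=\Delta+L\alpha^2G_0^2$.

**Lemma 1.** *Let $\beta=32nL\eta\le1/2$ and $G\ge1$. There is a constant $C_1$, independent of $G$, such that whenever $\Phi_t\le36\Delta_0$ and $g(w_t)\le G$, we have $\mathbb E_t\|\widehat\nabla_t\|^2\le C_1G^2$ and*
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac\eta4\Big(\|\nabla F(w_t)\|^2+\|\overline\nabla_t\|^2\Big)+C_1\eta^2(G^3+n).$$

The gradient bound is needed only where the iterates are likely to go, which is the set
$$\mathcal W_\epsilon=\{w:\ F(w)\le F^*+36\Delta_0,\ \|w-w_0\|\le R\},\qquad R=288\Delta_0/\epsilon+7\sqrt{\Delta_0}.$$

**Theorem 2.** *Under Assumptions 1–3, let $\epsilon\le1$ and let $G\ge1$ bound $g$ on $\mathcal W_\epsilon$. Take $\eta=c\epsilon^2/(G^3+n)$ and $\beta=32nL\eta$. After $T=O((G^3+n)\epsilon^{-4})$ iterations, with probability at least $3/4$, Algorithm 1 returns $\hat w\in\mathcal W_\epsilon$ with $\|\nabla F(\hat w)\|\le\epsilon$. With exact derivatives, gradient descent needs $O(nG\epsilon^{-2})$ calls.*

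Since $g$ is $L$-Lipschitz, $G=1+G_0+LR=O(1/\epsilon)$ is always admissible.

**Corollary 3.** *Under Assumptions 1–3 alone, Algorithm 1 needs $O(\epsilon^{-7}+n\epsilon^{-4})$ samples. With exact derivatives, $O(n\epsilon^{-3})$ calls suffice.*

### 4.3 Bounding the Gradients below the Threshold

The next lemma shows that the example of Section 3.3 is extremal. Its proof does not use the Lipschitz Hessian.

**Lemma 4.** *Under Assumptions 1, 3 and 4 with $\kappa<\kappa^\star$, there is $C=C(a,\kappa)$ such that*
$$g(w)^2\le C\Big(\gamma_G^2+\frac{F(w)-F^*}{\alpha}\Big)\qquad\text{for all }w.$$
*If instead all $\mathcal L_i\ge0$, then $g(w)^2\le2LF(w)/(1-a)^2$ without Assumption 4.*

In both cases, Theorem 2 applies with $G=O(1)$.

**Theorem 5.** *Under Assumptions 1–4 with $\kappa<\kappa^\star$, Algorithm 1 needs $O(n\epsilon^{-4})$ samples. With exact derivatives, $O(n\epsilon^{-2})$ calls suffice. For nonnegative risks the same holds without Assumption 4, with constants that also depend on $F(w_0)$.*

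Since $\kappa^\star>1$, this covers the setting of MOML$^{\rm v2}$ for every $\alpha<1/L$. The modified memory update and random step size are not needed there.

**Remark 6.** The usual validation step (Ghadimi and Lan, 2013) gives $\mathbb E\|\nabla F\|=O(\epsilon)$ at a polylogarithmic extra factor. Run $O(\log(1/\epsilon))$ copies, and keep $w_0$ and the outputs within distance $R$ of it. At such points $\|\nabla F\|\le4g=O(1/\epsilon)$, so failure probability $\epsilon^2$ suffices.

To test a candidate, estimate each $v_i$ from $O(\epsilon^{-2})$ samples and average $O(\epsilon^{-4})$ meta-gradient estimates. This gives mean squared error at most $\epsilon^2/10$. Return the candidate with the smallest median estimated norm over $O(\log(1/\epsilon))$ repetitions.

## 5 Lower Bounds above the Threshold

### 5.1 Construction Outline

We start from convex and concave quadratic tasks whose contributions to $F$ cancel along one coordinate $s$. A small perturbation tilts this flat valley, so that all near-stationary points lie at distance $D\approx1/\epsilon$ from $w_0$. The task gradients there have size of order $D$. Adding a small function $H$ to the concave risk therefore adds a term of order $D\,\partial_sH$ to $F$.

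We hide a chain of about $D^3$ links of length $D^{-2}$ in $\partial_sH$. One link changes the Hessian by only about $D^{-2}$, so noise can conceal it for $D^4$ calls. To keep the third derivative of $H$ bounded, we arrange the chain as a binary tree. Once a subtree has been traversed, one coordinate at a coarser scale takes over its value and switches it off.

### 5.2 Complexity Results

**Theorem 7.** *Fix positive $\alpha,L,\rho,\sigma_G,\sigma_H,\Delta,G_0,\gamma_G$ with $a<1$, and fix $\kappa\in(\kappa^\star,\infty]$. There is $n_0=n_0(a,\kappa)$, equal to $2$ when $\kappa=\infty$, such that the following holds for each fixed $n\ge n_0$ and all sufficiently small $\epsilon$.*

*For every randomized algorithm making at most*
$$c\,\epsilon^{-7}/\log^{78}(1/\epsilon)$$
*calls, there is an instance of dimension $O(\epsilon^{-3})$, satisfying Assumptions 1–4 with these parameters, on which $\|\nabla F(\hat w)\|>\epsilon$ with probability at least $2/3$. With exact derivatives, the same holds for $c\,\epsilon^{-3}/\log^{38}(1/\epsilon)$ calls.*

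Thus, for fixed $n\ge n_0$, Corollary 3 is optimal up to logarithms for every $\kappa>\kappa^\star$. For a given $\kappa>1$, the transition occurs at the inner step size
$$\alpha=\frac{\kappa-\sqrt{\kappa^2-1}}{L}.$$

**Remark 8.** In the hard instances, the average risk $\mathcal L$ is strongly convex with a condition number bounded independently of $\epsilon$. Ordinary training on the same tasks is easy, and the difficulty comes from the adaptation step.

## 6 Conclusions and Discussion

MAML tolerates relative dissimilarity up to $\kappa^\star=\frac12(\alpha L+1/(\alpha L))$. Beyond that value its worst-case sample complexity rises from $O(\epsilon^{-4})$ to $\widetilde\Theta(\epsilon^{-7})$, and the simplest memory-based algorithm attains both rates.

The hard instances contain a risk that is unbounded below, although $F$ and $\mathcal L$ are bounded below. Theorem 5 shows that nonnegative risks with a bounded initial value cannot be this hard. We have not settled the boundary case $\kappa=\kappa^\star$, and we have not optimized the logarithms or the dependence on $n$.

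## Appendix A. Preliminary Lemmas

**Lemma 9** (Fallah et al., 2020). *For all $w,w'$,*
$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\big(2L+\alpha\rho g(w)\big)\|w'-w\|^2.$$

*Proof.* The $i$-th term of $\nabla F(w')-\nabla F(w)$ is
$$\big(I-\alpha\nabla^2\mathcal L_i(w')\big)\big(\nabla\mathcal L_i(v_i(w'))-\nabla\mathcal L_i(v_i(w))\big)-\alpha\big(\nabla^2\mathcal L_i(w')-\nabla^2\mathcal L_i(w)\big)\nabla\mathcal L_i(v_i(w)).$$
The map $v_i$ is 2-Lipschitz, and $\|\nabla\mathcal L_i(v_i(w))\|\le2\|\nabla\mathcal L_i(w)\|$. Hence $\|\nabla F(w')-\nabla F(w)\|\le(4L+2\alpha\rho g(w))\|w'-w\|$. Integrate along the segment. ∎

**Proof of Lemma 4.** If $\mathcal L_i\ge0$, smoothness gives
$$(1-a)^2\|\nabla\mathcal L_i(w)\|^2\le\|\nabla\mathcal L_i(v_i(w))\|^2\le2L\,\mathcal L_i(v_i(w)).$$
Averaging proves the second claim. For the first claim, multiply all risks by $\alpha$, so that the inner step size is $1$ and the smoothness constant is $a$.

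*Step 1: growth of $\mathcal L$.* A gradient step does not increase $\mathcal L_i$, so $\mathcal L\ge F\ge F^*$. Suppose $g(w')>\gamma_G$, and follow the unit-speed gradient flow of $\mathcal L$ from $w'$. Since $g$ is $a$-Lipschitz, (2) gives $\|\nabla\mathcal L\|\ge(g(w')-at-\gamma_G)/\kappa$ at time $t$. The flow exists while this bound is positive, and integrating it yields
$$\mathcal L(w')-F^*\ge\frac{(g(w')-\gamma_G)^2}{2a\kappa}.\tag{3}$$

*Step 2: the comparison point.* Let $\theta=1/\kappa^\star=2a/(1+a^2)$, and fix $\theta'\in(\theta,1/\kappa)$. Write $g=g(w)$. We may assume $g>C'\gamma_G$ for a large constant $C'(a,\kappa)$. Define
$$e=\frac{\nabla\mathcal L(w)}{\|\nabla\mathcal L(w)\|},\qquad w'=w-ge,\qquad h=g(w')\ge(1-a)g.$$
Put $X_i=\nabla\mathcal L_i(w)$ and $Z_i=\nabla\mathcal L_i(w')$, with means $\bar X$ and $\bar Z$. For $C'$ large, (2) and (3) give
$$\|\bar X\|\ge\theta'g,\qquad\|\bar Z\|\ge\theta h,\qquad\mathcal L(w')-F^*\ge\frac{\theta h^2}{2a}.\tag{4}$$
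Expand each $\mathcal L_i(w-X_i)$ around $w'$ and average:
$$
\begin{aligned}
F(w)&\ge\mathcal L(w')+\frac1n\sum_i\Big[\langle Z_i,ge-X_i\rangle-\frac a2\|ge-X_i\|^2\Big]\\
&=\mathcal L(w')+g\langle\bar Z,e\rangle-(gh-\tau)-ag^2+ag\|\bar X\|,
\end{aligned}\tag{5}
$$
where $\tau=gh-\frac1n\sum_i\langle X_i,Z_i\rangle\ge0$.

*Step 3: rotation of the gradients.* Split each family into its mean and centered part. Two applications of Cauchy–Schwarz give
$$gh-\tau\le\langle\bar X,\bar Z\rangle+\sqrt{g^2-\|\bar X\|^2}\sqrt{h^2-\|\bar Z\|^2}\le\langle\bar X,\bar Z\rangle+gh-\|\bar X\|\|\bar Z\|.$$
Therefore
$$g\langle\bar Z,e\rangle\ge g\|\bar Z\|-\frac{g\tau}{\|\bar X\|}\ge\theta gh-\frac\tau\theta.\tag{6}$$
Let $\xi=h-(1-a)g\ge0$. Since $\|X_i-Z_i\|\le ag$,
$$2\tau=\frac1n\sum_i\|X_i-Z_i\|^2-(g-h)^2\le a^2g^2-(ag-\xi)^2\le2ag\xi.\tag{7}$$

*Step 4: conclusion.* Substituting (4) and (6) into (5),
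$$F(w)-F^*\ge\Big[\frac{\theta h^2}{2a}-(1-\theta)(gh+ag^2)\Big]-\Big(\frac1\theta-1\Big)\tau+a(\theta'-\theta)g^2.$$
The bracket factors as $\xi(\xi+(1-a^2)g)/(1+a^2)$, which is at least $(1-a^2)g\xi/2$. By (7), the subtracted term is at most $(1-a)^2g\xi/2$, which is no larger. Hence $F(w)-F^*\ge a(\theta'-\theta)g^2$. Undoing the scaling proves the claim. ∎

## Appendix B. Convergence Analysis of MOML

**Proof of Lemma 1.** Let $e^j=u_t^j-v_j(w_t)$ and $\tilde e^j=u_{t+1}^j-v_j(w_t)$. If $j$ is not drawn, then $\tilde e^j=e^j$. If it is drawn, $\tilde e^j$ equals $(1-\beta)e^j$ plus centered noise of variance at most $\beta^2\alpha^2\sigma_G^2$. Independence of the three samples gives
$$\|\overline\nabla_t-\nabla F(w_t)\|^2\le4L^2(\Upsilon_t+\beta^2\alpha^2\sigma_G^2),$$
$$\mathbb E_t\|\widehat\nabla_t\|^2\le(2+\alpha\sigma_H)^2\big(\sigma_G^2+8G^2+2L^2(\Upsilon_t+\alpha^2\sigma_G^2)\big)\le CG^2.$$
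The last step uses $\Upsilon_t\le36\Delta_0/L$. Lemma 9 and polarization of $\langle\nabla F(w_t),\overline\nabla_t\rangle$ now yield
$$\mathbb E_tF(w_{t+1})\le F(w_t)-\frac\eta2\big(\|\nabla F(w_t)\|^2+\|\overline\nabla_t\|^2\big)+2\eta L^2\Upsilon_t+C\eta\beta^2+C\eta^2G^3.\tag{8}$$

Let $\delta^j=v_j(w_{t+1})-v_j(w_t)$. The map $v_j$ is 2-Lipschitz and its Jacobian is $\alpha\rho$-Lipschitz, so
$$\mathbb E_t\|\delta^j\|^2\le C\eta^2G^2,\qquad\|\mathbb E_t\delta^j\|\le2\eta\|\overline\nabla_t\|+C\eta^2G^2.$$
The next tracking error satisfies
$$\|\tilde e^j-\delta^j\|^2\le\|\tilde e^j\|^2+\|\tilde e^j-e^j\|^2-2\langle e^j,\delta^j\rangle+2\|\delta^j\|^2.$$
For $\beta\le1/2$, the first two terms have total expectation at most $(1-\beta/n)\|e^j\|^2+C\beta^2/n$. Average over $j$, and use $\Upsilon_t\le C$ and $\beta/n=32L\eta$:
$$
\begin{aligned}
\mathbb E_t\Upsilon_{t+1}&\le(1-32L\eta)\Upsilon_t+4\eta\sqrt{\Upsilon_t}\,\|\overline\nabla_t\|+C\eta^2(G^2+n)\\
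&\le(1-16L\eta)\Upsilon_t+\frac{\eta}{4L}\|\overline\nabla_t\|^2+C\eta^2(G^2+n).
\end{aligned}
$$
Multiply by $L$ and add (8), noting that $\eta\beta^2\le32Ln\eta^2$. ∎

**Proof of Theorem 2.** Choose $c$ so that
$$\beta\le\tfrac12,\qquad C_1\eta(G^3+n)\le\epsilon^2/144,\qquad\eta\epsilon^2\le144\Delta_0.$$
Set $T=\lceil144\Delta_0/(\eta\epsilon^2)\rceil$, so that $\eta T\le288\Delta_0/\epsilon^2$. Let $\tau$ be the first time at which $\Phi_t>36\Delta_0$ or $\|w_t-w_0\|>R$, capped at $T$. For $t<\tau$ we have $w_t\in\mathcal W_\epsilon$. Summing Lemma 1 gives
$$\mathbb E\Phi_\tau+\frac\eta4\,\mathbb E\sum_{t<\tau}\big(\|\nabla F(w_t)\|^2+\|\overline\nabla_t\|^2\big)\le3\Delta_0.$$
Splitting $w_\tau-w_0$ into its drift and martingale parts,
$$\mathbb E\|w_\tau-w_0\|^2\le2\eta^2T\cdot\frac{12\Delta_0}{\eta}+2\eta^2TC_1G^2\le\frac{24\cdot288\,\Delta_0^2}{\epsilon^2}+4\Delta_0\le\frac{R^2}{12}.$$
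Let $\hat t$ be the output index. By Markov's inequality, each of the events
$$\{\Phi_\tau>36\Delta_0\},\qquad\{\|w_\tau-w_0\|>R\},\qquad\{\hat t<\tau,\ \|\nabla F(w_{\hat t})\|>\epsilon\}$$
has probability at most $1/12$. Outside them, $\tau=T$ and the output is as claimed.

With exact derivatives, use the step size $1/\bar L$, where $\bar L=4L+2\alpha\rho G$. While $w_t\in\mathcal W_\epsilon$ and $\|\nabla F(w_t)\|>\epsilon$, each step decreases $F$ by at least
$$\frac{\|\nabla F(w_t)\|^2}{2\bar L}\ge\frac\epsilon2\|w_{t+1}-w_t\|.$$
By induction the iterates stay within $2\Delta/\epsilon\le R$ of $w_0$, and hence in $\mathcal W_\epsilon$. There are at most $2\bar L\Delta/\epsilon^2$ such steps, each costing $2n$ calls. ∎

## Appendix C. Proof of the Lower Bound

We again rescale so that $\alpha=1$ and $L=a$, which changes only constants. The instance is indexed by a large integer $m$, and $o(1)$ refers to $m\to\infty$. Set
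$$D=(2^{m+2}m^8)^{1/3},\qquad\lambda=D^{-2},\qquad r=D^{-1/2},\qquad r_j=2^{j/2}\lambda,$$
$$\delta=2r_m=r/m^4,\qquad\epsilon_m=m^{-10}/D.$$

### C.1 A Chain with Few Active Terms at Each Scale

Fix smooth nondecreasing functions $\Gamma,\Psi:\mathbb R\to[0,1]$. The function $\Gamma$ is $0$ up to $1/4$ and $1$ from $1/3$ on. The function $\Psi$ is $0$ up to $2/5$ and $1$ from $1/2$ on. Let $\phi(t)=(1+t)/2$.

Number the $M=2^{m+1}-1$ nodes of a complete binary tree of height $m$ in post-order: left subtree, right subtree, root. Node $k$ carries a variable $x_k\in(-1,1)$. Write $\Gamma_k=\Gamma(x_k)$ and $\Psi_k=\Psi(x_k)$.

For a leaf, let $f_k=h_k=\phi(x_k)$. For a node of height $j\ge1$ with left child $k'$ and right child $k''$, let
$$h_k=2^j\Big[j\Gamma_k+\phi(x_k)\big(\Gamma_k+(1-\Gamma_k)\Psi_{k''}\big)\Big],$$
$$f_k=(1-\Gamma_k)(f_{k'}+\Psi_{k'}f_{k''})+h_k.$$
Put $f=f_M$. Unrolling the recursion gives $f=\sum_kW_kh_k$, where
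$$W_M=1,\qquad W_{k'}=W_k(1-\Gamma_k),\qquad W_{k''}=W_k(1-\Gamma_k)\Psi_{k'}.$$
Let $f^{(j)}$ be the sum of the terms at height $j$.

To hide the variables, take unit vectors $e_1,\dots,e_M\in\mathbb R^{d'}$ and blocks $y=(y_1,\dots,y_M)\in\mathbb R^{Md'}$. For a node $k$ of height $j$, substitute
$$x_k=\langle e_k,\pi(y_k/r_j)\rangle,\qquad\pi(u)=\frac{u}{\sqrt{1+\|u\|^2}}.$$

**Lemma 10.**

1. *If $x_M<1/2$, some node $k$, of height $j$, has $x_k<1/2$ and $\partial f/\partial x_k\ge2^j/(8m)$.*
2. *For $0\le l\le3$, we have $\|\nabla_y^l(\lambda^2f^{(j)})\|\le Cm\,r_j^{2-l}$.*
3. *Suppose $x_k<1/4$ for all $k>q$. Locally, no $f^{(j)}$ depends on $x_k$ for $k>q+1$. If $q+1$ is a leaf, only $f^{(0)}$ can depend on $x_{q+1}$.*

*Proof.* (1) By induction, $0\le f_k\le(j+1)2^j$ at height $j$. Thus $f_{k'}+\Psi_{k'}f_{k''}\le j2^j$, and differentiation gives
$$\partial f_k/\partial x_k\ge2^{j-1}\max\{\Gamma_k,\Psi_{k''}\}.$$
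A second induction shows that $f_k$ is nondecreasing in every variable.

Descend from the root, maintaining $x_k<1/2$. Stop if $k$ is a leaf, if $\Gamma_k\ge1/m$, or if $x_{k''}\ge1/2$. In each case $\partial f_k/\partial x_k\ge2^{j-1}/m$. Otherwise move to $k'$ if $x_{k'}<1/2$, and to $k''$ if not, in which case $\Psi_{k'}=1$. For any variable in the chosen subtree, the parent's derivative is at least $1-1/m$ times the child's. Since $(1-1/m)^m\ge1/4$, the claim follows.

(2) Let $k_1<k_2$ have the same height and not be siblings. Let $k$ be the left child of their lowest common ancestor. Then $W_{k_1}$ contains the factor $1-\Gamma_k$ and $W_{k_2}$ contains $\Psi_k$, so their supports are disjoint. Hence at most two terms of $f^{(j)}$ are nonzero near any point.

A gate at height $i$ has $l$-th derivative at most $(C/r_i)^l$, independently of $d'$. For a node of height $j$, the weight $W_k$ has at most two gates at each height $i\ge j$. Leibniz's rule gives
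$$\|\nabla^lW_k\|\le\Big(2\sum_{i\ge j}C/r_i\Big)^l\le C'r_j^{-l}.$$
Also $\|\nabla^lh_k\|\le Cm2^jr_j^{-l}$, and $\lambda^22^j=r_j^2$.

(3) If $x_k<1/4$, then $\Gamma_k$ and $\Psi_k$ vanish locally. So $x_k$ appears only through $\phi(x_k)$ in $W_kh_k$. For $k>1$, this term has the factor $\Psi_{k-1}$. Indeed, for an internal node, $k-1$ is its right child. For a leaf, $k-1$ is the left sibling of $k$ or of one of its ancestors. ∎

### C.2 Writing the Chain as a Partial Derivative

Fix the following smooth functions.

- $\psi(t)=t$ on $[-1,1]$, and $\psi=0$ outside $[-2,2]$.
- $\chi=1$ on $[0,1/2]$, and $\chi=0$ on $[1,\infty)$.
- $\omega$ is even and nonincreasing on $[0,\infty)$, equals $2-t^2$ on $[-1,1]$, and vanishes outside $[-2,2]$.

Put $\bar\omega(t)=\int_t^\infty\omega$. For $w=(s,y)$ with $s\in\mathbb R$, define
$$H_j=-m^{-7}\chi(\|y\|/r)\,r_j\psi(s/r_j)\,\lambda^2f^{(j)},$$
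$$H=\frac{\delta^3}{m}\bar\omega(s/\delta)\,\omega(\|y\|/r)+\sum_{j=0}^mH_j,\qquad U=\partial_sH.$$
We call the first term of $H$ the well. By Lemma 10(2), for $l\le3$,
$$\|\nabla^lH_j\|\le Cm^{-6}r_j^{3-l},\qquad\|\nabla^lH\|\le\frac Cm\delta^{3-l},\qquad|U|\le\frac{C}{m^9D}.\tag{9}$$
Moreover, $H=0$ for $s\ge2\delta$, and $U=0$ for $|s|\ge2\delta$.

**Lemma 11.** *For large $m$, the following hold.*

1. *If $\|y\|\ge r/2$, then $\langle\nabla_yU,y\rangle\ge0$.*
2. *If $\|y\|\le r/2$, then $s\,\partial_sU\ge0$. If also $|s|\le\delta$, then $s\,\partial_sU\ge s^2/m$.*
3. *If $\|y\|\le r/2$, $|s|\le\lambda$ and $x_M<1/2$, then $\|\nabla_yU+\nu y\|\ge m^{-9}\lambda/2$ for every $\nu\in[0,m^{-9}]$.*

*Proof.* The well contributes $-m^{-9}r^2\omega(s/\delta)\omega(\|y\|/r)$ to $U$. This is nondecreasing in both $|s|$ and $\|y\|$. The terms $H_j$ are supported in $\{|s|\le\delta,\ \|y\|\le r\}$.

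(1) On that set, the well's radial derivative is at least $2m^{-9}\|y\|\ge m^{-9}r$. By (9), the other terms contribute at most $Cm^{-6}\delta=Cm^{-10}r$.

(2) For $|s|\le\delta$, the well contributes at least $2s^2/m$. The function $\sum_j\partial_s^2H_j$ vanishes at $s=0$ and is $Cm^{-5}$-Lipschitz, so its contribution is at most $Cm^{-5}s^2$ in absolute value.

(3) Here $\psi'(s/r_j)=1$ for every $j$. Hence
$$\nabla_yU+\nu y=\mu y-m^{-7}\lambda^2\nabla_yf\qquad\text{for some }\mu\in[2m^{-9},5m^{-9}].$$
Take the node $k$ from Lemma 10(1). Write $x=x_k$, $\pi=\pi(y_k/r_j)$ and $S=\sqrt{1+\|y_k/r_j\|^2}$, so that $\|\pi\|^2=1-S^{-2}$. Block $k$ of the vector above equals $\mu r_jY$, where
$$Y=S\pi-\frac AS(e_k-x\pi),\qquad A=\frac{m^{-7}}{2^j\mu}\,\frac{\partial f}{\partial x_k}\ge\frac m{40}\ge8.$$
Direct computation gives
$$\langle Y,\pi-e_k\rangle=S(\|\pi\|^2-x)+\frac AS\Big(1-x^2-\frac{x}{S^2}\Big).$$
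The last parenthesis is at least $1/4$ for $0\le x<1/2$, and at least $S^{-2}$ for $x<0$.

If $S\ge2$, the first term is at least $1/2$ and the second is nonnegative. If $S<2$, the first term is at least $-1/2$, because $\|\pi\|^2-x\ge x^2-x\ge-1/4$, and the second is at least $1$. Since $\|\pi-e_k\|\le2$, we obtain $\|Y\|\ge1/4$. ∎

### C.3 The Tasks

We use convex and concave tasks in proportions $p_+,p_-$, which are positive multiples of $1/n$ summing to one. Their curvatures $b_+,b_-\in(0,a)$ must satisfy
$$p_+b_+(1-b_+)^2=p_-b_-(1+b_-)^2=:\nu_0,\qquad\kappa_0:=\frac{\sqrt{p_+b_+^2+p_-b_-^2}}{p_+b_+-p_-b_-}<\kappa.\tag{10}$$
The equation implies that the denominator is positive.

If $\kappa=\infty$, take any proportions and a small $b_+$, and solve for $b_-$. Otherwise choose $b<a$ with $(1+b^2)/(2b)<\kappa$, which is possible because $\kappa>\kappa^\star$. The values
$$b_\pm=b,\qquad p_\pm=\frac{(1\pm b)^2}{2(1+b^2)}$$
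satisfy (10) with $\kappa_0=(1+b^2)/(2b)$. For large $n$, round $p_\pm$ and solve again for $b_-$. By continuity the strict inequalities persist.

Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,-1]$, $\vartheta(0)=1/2$, and $\vartheta=1$ on $[1,\infty)$. Define $\zeta$ by $\zeta''(s)=\vartheta(s/\delta)/(mD^2)$ and $\zeta=0$ for $s\le-\delta$. The initial point is $w_0=(-D,0)$, and the risks are
$$\mathcal L_+(w)=\frac{b_+}2\|w-w_0\|^2-c_0s,\qquad\mathcal L_-(w)=Q(s)+H(s,y),$$
where $Q(s)=-\frac{b_-}2(s+D)^2+\zeta(s)$.

To choose $c_0$, first omit $H$. The objective is then $P(s)+\nu_0\|y\|^2/2$ for a function $P$ of one variable. With $V(s)=s-Q'(s)$, the equation in (10) gives
$$P'(s)=p_-E(s)-p_+(1-b_+)^2c_0,$$
$$E(s)=(1+b_-)\big(b_-\zeta'(s)+\zeta'(V(s))\big)+\zeta''(s)\big(-Q'(V(s))\big).$$
The functions $V,-Q',\zeta',\zeta''$ are nondecreasing. Also $-Q'(V(s))=\Theta(D)$ is positive for $|s|\le2\delta$, and $\zeta''=0$ for $s\le-\delta$. Hence both terms of $E$ are nonnegative and nondecreasing, and $E(0)=O(1/(mD))$.

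Choose $c_0=O(1/(mD))$ so that $P'(0)=0$. The second term of $E$ increases by at least $c/(mD)$ on each of $[-\delta,0]$ and $[0,\delta]$. Consequently
$$sP'(s)\ge0,\qquad|P'(s)|\ge\frac c{mD}\ \text{ for }|s|\ge\delta,\qquad P(-D)-P(0)\le\frac Cm.\tag{11}$$

The convex tasks have no noise. For the concave tasks, let
$$\ell_-(w;z)=\mathcal L_-(w)+(z/\lambda^2-1)H_0(w),\qquad z\sim\mathrm{Bernoulli}(\lambda^2).$$

**Lemma 12.** *For large $m$ and all unit vectors $e_k$, Assumptions 1–4 hold with the prescribed parameters. Moreover, $x_M<1/2$ implies $\|\nabla F(w)\|>\epsilon_m$.*

*Proof.* **Assumptions.** By (9), the Hessians have norm at most $\max\{b_+,b_-\}+o(1)<a$, and the third derivatives are $o(1)$. Both noise variances are at most $Cm^{-12}$, and $g(w_0)=o(1)$.

The adapted point of a concave task is $(V(s)-U,\ y-\nabla_yH)$. Since $U$ is supported in $|s|\le2\delta$,
$$\big|F(w)-P(s)-\nu_0\|y\|^2/2\big|\le CD\sup|U|+\sup|H|=o(1).$$
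Together with (11), this gives $F(w_0)-F^*=o(1)$.

For Assumption 4, first drop $c_0$, $\zeta$ and $H$. The ratio $g/\|\nabla\mathcal L\|$ is then $\kappa_0$ along $s$ and $p_+^{-1/2}\le\kappa_0$ along $y$. Hence $g\le\kappa_0\|\nabla\mathcal L\|$ everywhere, and also $\|\nabla\mathcal L\|\ge c\|w-w_0\|$. Restoring the dropped terms changes each gradient by $o(1)(1+\|w-w_0\|)$. Thus
$$g\le(\kappa_0+o(1))\|\nabla\mathcal L\|+o(1),$$
which implies (2) because $\kappa_0<\kappa$. We also have $\nabla^2\mathcal L\succeq(p_+b_+-p_-b_--o(1))I$, which proves Remark 8.

**Gradient bound.** If $|s|>2\delta$, then $U$ vanishes near $w$. So $\partial_sF=P'(s)+O(\sup|U|)$, and (9) and (11) give $|\partial_sF|\ge c/(mD)$.

If $|s|\le2\delta$, the first coordinate of the concave task's adapted point is $b_-D+o(1)$, and $H$ vanishes near that point. With $J=-p_-Q'(V(s)-U)=\Theta(D)$, we obtain
$$\nabla_yF=J\nabla_yU+\nu_0y,\qquad\partial_sF=P'(s)+J\partial_sU+O(|U|).$$
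There are three cases.

- If $\|y\|\ge r/2$, Lemma 11(1) gives $\|\nabla_yF\|\ge\nu_0r/2$.
- If $\|y\|<r/2$ and $|s|\ge\lambda$, then $P'$ and $J\partial_sU$ both have the sign of $s$ or vanish. By (11) and Lemma 11(2), one of them has size at least $c/(mD)$, which dominates $O(|U|)$.
- If $\|y\|<r/2$ and $|s|<\lambda$, Lemma 11(3) with $\nu=\nu_0/J$ gives $\|\nabla_yF\|\ge cm^{-9}/D$.

Each bound exceeds $\epsilon_m$ for large $m$. ∎

### C.4 Proof of Theorem 7

Draw the vectors $e_k$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. For a point independent of $e_k$, Hoeffding's inequality gives $\Pr(x_k\ge1/4)\le e^{-d'/32}$.

Consider an algorithm with $N\le2^m/(4\lambda^2)$ calls. Draw a coin $z_t\sim\mathrm{Bernoulli}(\lambda^2)$ for every call. Define a counter by $q_0=0$ and the following rule. If $q_{t-1}<M$, and either node $q_{t-1}+1$ is internal or $z_t=1$, then $q_t=q_{t-1}+1$. Otherwise $q_t=q_{t-1}$. The counter depends only on the coins.

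Define a modified oracle that, at call $t$, replaces $\Gamma_k$ and $\Psi_k$ by zero for all $k>q_{t-1}$. The term $H_0$ is absent from the sample when $z_t=0$. By the proof of Lemma 10(3), the modified response therefore depends on the hidden vectors only through $e_1,\dots,e_{q_t}$. It equals the true response whenever the query has $x_k<1/4$ for all $k>q_{t-1}$.

Run the algorithm with the modified oracle, and count its output as query $N+1$. Given the coins and the algorithm's seed, query $t$ is independent of $e_k$ for $k>q_{t-1}$. So all queries meet the condition above, except with probability at most
$$(N+1)Me^{-d'/32}\le1/12,$$
where we take $d'$ to be a large constant multiple of $m$. When they do, the true and modified runs coincide.

The counter can reach $M$ only if at least $2^m$ coins equal one, since there are $2^m$ leaves. By Markov's inequality this has probability at most $1/4$. Thus, with probability at least $2/3$, the true output has $x_M<1/4$, and Lemma 12 gives $\|\nabla F(\hat w)\|>\epsilon_m$. By averaging, the same holds for some fixed choice of the vectors $e_k$.

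With exact derivatives, take $q_t=t$. The same argument then applies to every $N\le2^m$.

Finally, let $m$ be the largest integer with $\epsilon_m\ge\epsilon$. Then $\epsilon_m=\Theta(\epsilon)$ and $m=\Theta(\log(1/\epsilon))$. The two budgets are
$$\frac{2^m}{4\lambda^2}=\frac{\epsilon_m^{-7}}{16\,m^{78}},\qquad2^m=\frac{\epsilon_m^{-3}}{4\,m^{38}},$$
and the dimension is $1+Md'=O(\epsilon^{-3})$. ∎
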